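\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\la}{\lambda}
\newcommand{\bl}{\bar\lambda}

\begin{document}

\title{\bf A reflection proof of the trapping of partition function zeros\\
in the one-flavour chiral Gaussian unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Jackson, Lang, Oswald and Splittorff. In
the chiral Gaussian unitary ensemble, the mass zeros of the one-flavour
partition function lie on the imaginary axis, and their non-zero moduli
alternate with the most probable quenched Dirac eigenvalues. The proof holds
for every matrix size and topological charge. The two sets of points are
encoded in an even and an odd polynomial which obey the same orthogonality
relations, and a count of sign changes on the two half axes gives the result.
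Neither properties of Laguerre polynomials nor the monotonicity of zeros in a
parameter are needed.
\end{abstract}

\section{Introduction}

Spontaneous breaking of chiral symmetry in QCD shows up in two sets of points.
One is the spectrum of the Dirac operator, whose density at the origin gives
the condensate \cite{BC}. The other consists of the Yang--Lee zeros \cite{YL}
of the partition function, viewed as a function of a complex quark mass.
Leutwyler and Smilga \cite{LS} proposed that the zeros mark typical eigenvalue
positions. Chiral random matrix theory ($\chi$RMT) \cite{SV} is a setting in
which this idea can be made exact.

That was done by Jackson, Lang, Oswald and Splittorff \cite{JLOS}, for one
flavour and the Gaussian ensemble with Dyson index $\beta=2$. They found that
the zeros, once rotated to the real axis, are trapped between the coordinates
of the point where the quenched joint eigenvalue density is largest. In the
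sector of topological charge $\nu$ they identified these coordinates with the
zeros of the Laguerre polynomial $L_N^{\nu-1/2}(Nx^2)$, and the rotated mass
zeros with those of $L_N^{\nu}(Nx^2)$. Their comparison of the two, written out
for $\nu=0$, combines the monotonicity of Laguerre zeros in the upper index, a
differentiation formula, and the interlacing of polynomials of consecutive
degrees.

Comparisons of this kind are now well understood. The zeros of $L_N^\alpha$ and
$L_N^{\alpha+t}$ interlace for $\alpha>-1$ and $0<t\le2$ \cite{DJ}, and this
range of $t$ is sharp \cite{DM}; see also \cite{ADL}. The shortest argument we
know for $t=1/2$ and general $\alpha$ still has two stages. An integer shift is
treated with a recurrence relation. The fractional shift is then squeezed in by
Markov's monotonicity theorem, whose standard proof differentiates the Gauss
quadrature formula with respect to the parameter \cite[\S6.12]{Sz}.

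In this note both stages are replaced by the fact that a polynomial has no more
zeros than its degree. We work with the Dirac eigenvalue $x$ and not with its
square. A shift of the index by $1/2$ is then multiplication by $x$, which
turns an even polynomial into an odd one. Every non-zero real combination of
the resulting even and odd polynomials changes sign at least $N$ times for
$x>0$. By reflection it does so for $x<0$ as well. Its degree is at most
$2N+1$, which leaves no room for a double zero, and the trapping follows.

The other ingredients are classical, and we prove them as we go. The two
orthogonality relations are due to Heine and Stieltjes
\cite[\S\S2.2, 6.7]{Sz}, and the count of sign changes on one interval is the
textbook one \cite[\S3.3]{Sz}. Deducing interlacing from the zeros of linear
combinations is the idea of the Hermite--Kakeya theorem \cite{RS}. It is
familiar for Chebyshev systems \cite{Ke,PZ} and multiple orthogonal polynomials
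\cite{FLLS,KV}, and these arguments are the closest to ours in method. Our
contribution is the reflection step, which we have not seen applied to this
problem.

Section \ref{s:zeros} contains the complete proof for finite $N$. In section
\ref{s:micro} we recover the Laguerre formulas and pass to the microscopic
limit. Section \ref{s:conc} discusses the scope of the argument.

\section{Partition function zeros in $\chi$RMT}
\label{s:zeros}

\subsection{The chiral unitary ensemble}
\label{s:ens}

Fix integers $N\ge1$ and $\nu\ge0$. The Dirac operator is modelled by
\[
D=\begin{pmatrix}0&iW\\ iW^\dagger&0\end{pmatrix},
\]
where $W$ is a complex $N\times(N+\nu)$ matrix with weight
$\exp(-N\,{\rm Tr}\,W^\dagger W)$. Besides $\nu$ zero modes, $D$ has the
eigenvalues $\pm i\la_1,\dots,\pm i\la_N$ with $\la_k>0$. Write
\[
w_a(x)=x^a e^{-Nx^2},\qquad \Delta(y_1,\dots,y_n)=\prod_{k<l}(y_k-y_l).
\]
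Up to constant factors, the quenched joint density and the one-flavour
partition function are
\begin{equation}\label{P}
P_\nu(\la)=\Delta(\la_1^2,\dots,\la_N^2)^2\prod_{k=1}^N w_{2\nu+1}(\la_k),
\qquad
Z_\nu(m)=m^\nu\Big\langle\prod_{k=1}^N(m^2+\la_k^2)\Big\rangle ,
\end{equation}
where $\langle\cdot\rangle$ is the normalized average over $P_\nu$. These
standard expressions are our starting point. We rotate the mass by writing
\begin{equation}\label{Q}
Z_\nu(ix)=(-1)^N(ix)^\nu\,Q_\nu(x),\qquad
Q_\nu(x)=\Big\langle\prod_{k=1}^N(x^2-\la_k^2)\Big\rangle .
\end{equation}
The polynomial $Q_\nu$ is even and monic of degree $2N$.

For $a\ge0$, call a real polynomial $F$, of any degree and not necessarily
even, \emph{$a$-orthogonal} if
\begin{equation}\label{orth}
\int_0^\infty F(x)\,x^{2j}\,w_a(x)\,dx=0\qquad\text{for } j=0,\dots,N-1 .
\end{equation}

We claim that \emph{$Q_\nu$ is $(2\nu+1)$-orthogonal}. Rename $x$ as $\la_0$
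and absorb the product in (\ref{Q}) into one of the two Vandermonde factors.
The integral in (\ref{orth}) becomes a constant times
\[
\int_{(0,\infty)^{N+1}}\Delta(\la_0^2,\dots,\la_N^2)\,
\Big[\la_0^{2j}\,\Delta(\la_1^2,\dots,\la_N^2)\Big]
\prod_{k=0}^N w_{2\nu+1}(\la_k)\,d\la_k .
\]
In each monomial of the square bracket, the $N+1$ exponents are taken from the
$N$ values $0,2,\dots,2N-2$, so two of them agree. Exchanging the corresponding
variables fixes the monomial and reverses the sign of the first factor. Each
monomial therefore contributes zero.

\subsection{Maximum of the joint eigenvalue density}
\label{s:max}

The density $P_\nu$ is positive in the region $0<\la_1<\dots<\la_N$, and it
tends to zero at the boundary and at infinity. It thus has a maximum at an
interior point $(\bl_1^\nu,\dots,\bl_N^\nu)$. This point is unique, because in
the variables $y_k=\la_k^2$ the function
\begin{equation}\label{logP}
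\log P_\nu=\sum_k\big[(\nu+\tfrac12)\log y_k-Ny_k\big]
+2\sum_{k<l}\log(y_l-y_k)
\end{equation}
has a negative definite Hessian on a convex domain. Dropping the superscript
$\nu$ for the moment, put
\[
E_\nu(x)=\prod_{k=1}^N(x^2-\bl_k^2).
\]

We claim that \emph{$E_\nu$ is $2\nu$-orthogonal}. The condition
$\partial\log P_\nu/\partial\la_k=0$ reads
\[
0=\frac{2\nu+1}{\bl_k}-2N\bl_k+\sum_{l\ne k}\frac{4\bl_k}{\bl_k^2-\bl_l^2}
 =\frac{w_{2\nu}'(\bl_k)}{w_{2\nu}(\bl_k)}
 +\frac{E_\nu''(\bl_k)}{E_\nu'(\bl_k)} .
\]
It says that $HE_\nu$ vanishes at each $\bl_k$, where
$HF=-(w_{2\nu}F')'/w_{2\nu}$. On even powers this operator acts as
\begin{equation}\label{H}
Hx^{2j}=4Nj\,x^{2j}-2j(2j+2\nu-1)\,x^{2j-2}.
\end{equation}
So $HE_\nu$ is an even polynomial of degree $2N$ with leading coefficient
$4N^2$ and zeros $\pm\bl_k$. That is, $HE_\nu=4N^2E_\nu$.

Multiply this identity by $x^{2j}w_{2\nu}$ and integrate twice by parts over
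$(0,\infty)$. There are no boundary terms, since even polynomials have zero
derivative at the origin. For $I_j=\int_0^\infty E_\nu\,x^{2j}w_{2\nu}\,dx$,
equation (\ref{H}) gives
\[
4N(N-j)\,I_j=-2j(2j+2\nu-1)\,I_{j-1},
\]
where the right side is zero for $j=0$. Hence $I_0=\dots=I_{N-1}=0$, as
claimed.

\subsection{Trapping by reflection}
\label{s:trap}

We now show that the two claims force the zeros of $E_\nu$ and $Q_\nu$ to
alternate. The general statement is as follows.

\begin{quote}\em
Let $A$ and $B$ be real, even, monic polynomials of degree $2N$. Suppose that
$A$ is $a$-orthogonal and $B$ is $(a+1)$-orthogonal. Then each has $N$ simple
positive zeros, and these alternate strictly, the smallest belonging to $A$.
\end{quote}

The odd polynomial $C(x)=xB(x)$ is $a$-orthogonal, just as $A$ is. Three
observations complete the argument.

\begin{itemize}
\item \emph{A non-zero $a$-orthogonal polynomial $F$ changes sign at least $N$
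times on $(0,\infty)$.} Suppose it changed sign only at $t_1,\dots,t_r$ with
$r<N$. Then $F(x)\prod_{i=1}^r(x^2-t_i^2)$ would keep one sign for $x>0$,
although its integral against $w_a$ vanishes by (\ref{orth}).

\item \emph{No combination $F=sA+tC$ with real $(s,t)\ne(0,0)$ has a multiple
real zero.} Both $F(x)$ and its reflection $F(-x)=sA(x)-tC(x)$ are non-zero and
$a$-orthogonal. So $F$ changes sign at $N$ positive and at $N$ negative points.
A multiple zero would have order at least three if it were one of these $2N$
points, and at least two otherwise. Either case requires $\deg F\ge2N+2$,
whereas $\deg F\le2N+1$.

\item \emph{The Wronskian $AC'-A'C$ is positive on the real axis.} If it
vanished at $x_0$, the linear equations $F(x_0)=F'(x_0)=0$ would have a real
solution $(s,t)\ne(0,0)$, which we have just excluded. Its sign is therefore
that of its leading term, $x^{4N}$.
\end{itemize}

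By the first observation and evenness, the zeros of $A$ are simple and of the
form $\pm x_k$ with $0<x_1<\dots<x_N$. The numbers $A'(x_k)$ then alternate in
sign, and $A'(x_N)>0$. By the third observation, $A'(x_k)B(x_k)<0$. So the
numbers $B(x_k)$ alternate in sign, and $B(x_N)<0$. The monic polynomial $B$
thus has a zero in each of the $N$ intervals
$(x_1,x_2),\dots,(x_{N-1},x_N),(x_N,\infty)$. Together with their negatives,
these are all of its $2N$ zeros. This proves the statement.

By sections \ref{s:ens} and \ref{s:max}, it applies to $(A,B)=(E_\nu,Q_\nu)$
with $a=2\nu$, and to $(A,B)=(Q_\nu,E_{\nu+1})$ with $a=2\nu+1$. With
(\ref{Q}), we obtain the trapping theorem.

\medskip\noindent
{\bf Theorem.} {\em For every $N\ge1$ and $\nu\ge0$, the zeros of the
one-flavour partition function (\ref{P}), apart from those of the factor
$m^\nu$, are $2N$ simple zeros $m=\pm iz_1,\dots,\pm iz_N$ with $z_k>0$. They
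are related to the maxima of the quenched densities $P_\nu$ and $P_{\nu+1}$ by}
\begin{gather}
\bl_1^\nu<z_1<\bl_2^\nu<z_2<\dots<\bl_N^\nu<z_N,\label{trap1}\\
z_1<\bl_1^{\nu+1}<z_2<\bl_2^{\nu+1}<\dots<z_N<\bl_N^{\nu+1}.\label{trap2}
\end{gather}

The chain (\ref{trap1}) is the trapping of \cite{JLOS}, with strict
inequalities and in every topological sector.

That paper also states that the maximum of the unquenched density
$P_\nu\prod_k(\la_k^2+m^2)$ moves across the zeros as the real mass $m$ is
varied. To obtain this, put $\tau=m^2/(1+m^2)$. The unquenched density is then
proportional to $P_\nu\prod_k[\tau+(1-\tau)y_k]$, which equals $P_{\nu+1}$ at
$\tau=0$ and $P_\nu$ at $\tau=1$. For each $\tau\in[0,1]$ it has an interior
maximum, as before. The extra factors add a concave function to (\ref{logP}),
so this maximum is non-degenerate and is the only critical point. By the
implicit function theorem it depends smoothly on $\tau\in[0,1]$. Its $k$th
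coordinate runs from $\bl_k^{\nu+1}>z_k$ to $\bl_k^\nu<z_k$. It therefore
equals $z_k$ at some mass $0<m<\infty$, which may depend on $k$.

\section{The microscopic limit}
\label{s:micro}

The theorem is exact at each $N$, so it holds on any scale. To express it on
the microscopic scale $\zeta=2Nx$ we now name the polynomials, which the proof
did not require. The substitution $u=Nx^2$ turns (\ref{orth}), for even $F$,
into orthogonality with the weight $u^{(a-1)/2}e^{-u}$. This gives back the
formulas of \cite{JLOS},
\[
E_\nu(x)\propto L_N^{\nu-1/2}(Nx^2),\qquad Q_\nu(x)\propto L_N^{\nu}(Nx^2).
\]

For fixed $\alpha>-1$ and $k$, the $k$th smallest zero $u_k$ of $L_N^\alpha$
satisfies $4Nu_k\to j_{\alpha,k}^2$ as $N\to\infty$, where $j_{\alpha,k}$ is
the $k$th positive zero of the Bessel function $J_\alpha$. This is the standard
consequence of the Mehler--Heine formula \cite[Theorem 8.1.3]{Sz}. For fixed
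$\nu$ and $k$ we thus have $2N\bl_k^\nu\to j_{\nu-1/2,k}$ and
$2Nz_k\to j_{\nu,k}$. The chains (\ref{trap1}) and (\ref{trap2}) become
\[
j_{\nu-1/2,k}\le j_{\nu,k}\le\min\{j_{\nu-1/2,k+1},\,j_{\nu+1/2,k}\}.
\]
These are classical inequalities, obtained here in non-strict form. They
express the trapping of the zeros $\mu=\pm ij_{\nu,k}$ of the microscopic
partition function, the modified Bessel function of order $\nu$ in $\mu=2Nm$.

\section{Conclusions and outlook}
\label{s:conc}

The trapping comes from a single power of the eigenvalue. Averaging over the
joint density produces a polynomial orthogonal for $x^{2\nu+1}e^{-Nx^2}$, while
maximizing it produces one orthogonal for $x^{2\nu}e^{-Nx^2}$. The chiral
pairing of eigenvalues makes both polynomials even, and the reflection
$x\to-x$ then forces their zeros to alternate. The proof of the theorem stays
at one value of $N$ and deforms no parameter. It uses no Laguerre identity,
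quadrature formula or comparison theorem.

The argument is specific to a shift of the index by $1/2$, and it does not give
the full range $0<t\le2$ of \cite{DJ}. On the other hand, the orthogonality of
section \ref{s:ens} and the general statement of section \ref{s:trap} hold,
with the same proofs, when $e^{-Nx^2}$ is replaced by any positive weight with
finite moments. The Gaussian form is needed for the theorem only in section
\ref{s:max}, so that is the step to revisit for other potentials. We make no
claim about such potentials, about several flavours or $\beta\ne2$, or about
the separate analysis of normal modes and the Thouless energy in \cite{JLOS}.

\end{document}
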